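# Investment planning for electricity markets under an arbitrary budget: state constraints without inward pointing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of an electricity network must meet demand at all times while investing in renewable capacity whose availability is random. Hernández-Santibáñez, Jofré and Vera characterized the optimal cost by a constrained HJB equation. They assumed a Lipschitz dispatch cost and a budget that outpaces the growth of demand at every instant, so that the *Pointing Inward Condition* holds. We treat every budget and every continuous dispatch cost of polynomial growth. The value is finite exactly on an explicit closed set. On that set, its lower semicontinuous envelope is the only lower semicontinuous constrained solution of polynomial growth. At interior points with nonnegative renewable capacity, the value is continuous, agrees with every such solution, semicontinuous or not, and is the limit of the penalized values. These results come from a theorem for diffusions with Lipschitz coefficients and a compact control set. When the constraint set is the closure of a viable open set, we give a necessary and sufficient condition for uniqueness in its interior. We verify this condition under the Pointing Inward Condition alone. We also verify it, with no pointing condition, for convex constraints and dynamics with a local mixing property.

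## 1 Introduction

Electricity systems are replacing thermal plants by renewable ones, whose capacity is uncertain, while demand must still be served at every moment. The money available for this transition is limited. A planner may let spare capacity shrink for some years, or build at a cheap location and transmit the energy, instead of matching each increase in demand as it occurs. In this paper we develop the dynamic programming approach for planners with any budget.

We use the model of Hernández-Santibáñez, Jofré and Vera [12], which adds a continuous-time control of capacity to the network with quadratic losses of Escobar and Jofré [10]. They reduce the problem of the *independent system operator* (ISO) to a stochastic control problem with state constraints. They then characterize its value as the unique constrained viscosity solution of an HJB equation [12, Theorems 4.10 and 5.4]. Their general theorem requires the *Pointing Inward Condition* (PIC): at each boundary point, some control removes the noise and pushes the state inside. It also requires viable Lipschitz feedbacks and a Lipschitz cost, and it gives uniqueness in a class $R(O)$ of functions with prescribed boundary behavior. For the electricity market, the PIC is obtained from the budget condition
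$$\bar\mu>\sup_{s\in[0,T]}\sum_{i=1}^N h^i_\mu\,(p_D^i(s))^+ ,\tag{1.1}$$
where $p_D$ is the growth rate of demand and $h_\mu$ is the price of capacity. The convergence of the penalization used in their simulations is left open [12, Remark 6.1].

Constrained viscosity solutions and the PIC go back to Soner [18]. For first order equations, Capuzzo-Dolcetta and Lions [7] studied penalization, Soravia [19] obtained optimality principles and extremal solutions, and Bokanowski, Forcadel and Zidani [3] considered problems without controllability. For diffusions, uniqueness was proved under inward pointing hypotheses by Katsoulakis [14] in smooth domains and by Ishii and Loreti [13] in bounded nonsmooth ones. Bouchard and Nutz [6] allowed unbounded data and introduced the class $R(O)$. Rokhlin [17] placed the value between a subsolution and a supersolution, and Goreac, Ivascu and Serea [11] gave a linear programming formulation. The approaches that avoid the PIC change the boundary value problem. Bokanowski, Picarelli and Zidani [4] add a state variable and an unbounded control. Bouchard, Elie and Imbert [5], and recently Bayraktar, Ding and Ekren [2], derive Dirichlet data on the boundary of the viable set when that boundary is smooth. We keep Soner's formulation and assume no smoothness.

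Our first result, Theorem 4.11, concerns diffusions with Lipschitz coefficients, a compact control set and a continuous cost of polynomial growth. Suppose the constraint set is the closure of its interior and the interior is viable. Then the limit of the penalized values is the smallest constrained solution, and the value under the open constraint is the largest one in the interior. Their equality is thus necessary and sufficient for uniqueness there, in analogy with the first order theory of [19]. We prove the equality in two situations. One is the PIC with no further hypothesis, which contains [12, Theorem 4.10]. The other involves no pointing condition: the constraint has convex sections and the dynamics have a local mixing property. This case is the main new argument. It covers affine systems, and also certain nonlinear volatilities for which the set of trajectories need not be convex.

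Our second result, Theorem 5.5, solves the planning problem without (1.1), for every continuous dispatch cost of polynomial growth. Below the threshold in (1.1), some feasible states have infinite value, and the PIC fails on the set where the value is finite. We prove uniqueness of the lower semicontinuous solution on all of that set. At its interior points with nonnegative renewable capacity, we also prove continuity, uniqueness without semicontinuity, and convergence of the penalization to the value, with a rate for Hölder costs.

Section 2 recalls the model, and Section 3 removes the operational controls from it. Section 4 contains the general theory, which Section 5 applies to the ISO. Section 6 gives three examples. A comparison principle is proved in the appendix.

**Notations:** Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$ and $a^\pm=\max(\pm a,0)$. We write $B(x,r)$ for the open ball and $d_A$ for the distance to $A$. The lower and upper semicontinuous (lsc and usc) envelopes of $w$ are $w_*$ and $w^*$. The constant $M$ may change from line to line and never depends on the control.

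## 2 The planning problem

The model is that of [12, Sections 2 and 5].

**Network:** There are $N$ nodes and finitely many lines. Line $e$ has resistance $r^e\ge0$, and the vector of flows lies in a compact box $\Pi$. Let $K_i$ be the set of lines at node $i$, with orientations $sgn(e,i)=\pm1$. The net inflow at node $i$ is
$$F^i(\phi)=\sum_{e\in K_i}\Big(sgn(e,i)\phi^e-\frac{r^e}{2}(\phi^e)^2\Big).$$

**Demand and capacity process:** Let $W$ be the canonical process on $C(\mathbb R_+,\mathbb R^N)$ under the Wiener measure, with its augmented filtration $(\mathcal F_s)$. Fix prices $h^i_\mu>0$ and a budget $\bar\mu\ge0$. A control is a predictable process $\nu=(\mu,\alpha)$ with values in
$$U=U_{\bar\mu}\times[0,1]^N,\qquad U_{\bar\mu}=\{\mu\in\mathbb R^N_+:h_\mu\cdot\mu\le\bar\mu\}.$$
The state $X=(Q,D)$ of capacities and demands follows
$$dQ^i_s=\mu^i_s\,ds+\sigma^i(Q^i_s-\hat Q^i)(1-\alpha^i_s)\,dW^i_s,\qquad dD_s=p_D(s)\,ds.\tag{2.1}$$
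Here $\sigma^i\ge0$, the function $p_D$ is Lipschitz, and $\hat Q\in\mathbb R^N_+$ is the non-renewable capacity. The renewable capacity is nonnegative on
$$R=\{(Q,D)\in\mathbb R^{2N}:Q\ge\hat Q\}.$$
By variation of constants in (2.1), no control can leave $R$.

**Costs:** Producing $q^i$ at node $i$ costs $c^i(q^i,Q^i)\ge0$. With $h^i_\alpha>0$, investment and stabilization cost
$$h(Q,\mu,\alpha)=h_\mu\cdot\mu+\sum_i h^i_\alpha\sigma^i(Q^i-\hat Q^i)\alpha^i.$$

**Planning problem:** The ISO chooses $\nu$, productions $q_s\in[0,Q_s]$ and flows $\phi_s\in\Pi$ such that $q_s+F(\phi_s)\ge D_s$ at all times, almost surely. It minimizes the expected total cost on $[t,T]$.

## 3 Reformulation of the control problem

### 3.1 The day ahead problem

The pairs $(Q,D)\in\mathbb R^{2N}_+$ at which the network can be operated form the set $K=\{G\ge0\}$, where
$$G(Q,D)=\min\Big\{\max_{\phi\in\Pi}\min_i\big(Q^i-D^i+F^i(\phi)\big),\ \tfrac12\min_iQ^i,\ \min_iD^i\Big\}.$$
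The function $G$ is concave and Lipschitz on $\mathbb R^{2N}$, and nondecreasing in $Q$. With $\mathbf v=(2\cdot\mathbf 1,\mathbf 1)$, it satisfies $G(x+m\mathbf v)=G(x)+m$ for all $m\in\mathbb R$. The dispatch cost on $K$ is
$$C(Q,D)=\inf\Big\{\sum_ic^i(q^i,Q^i):q\in[0,Q],\ \phi\in\Pi,\ q+F(\phi)\ge D\Big\}.$$

**Assumption 1.** The function $C$ is continuous on $K$ and has polynomial growth.

In [12], $C$ is assumed to be Lipschitz. That can fail even for linear costs (Section 6.2), whereas Assumption 1 follows from simple conditions on the data. The next proof is a stability argument of the kind found in [1].

**Proposition 3.1.** *Suppose that every $r^e$ is positive, and that every $c^i$ is jointly continuous, nondecreasing in $q^i$ and of polynomial growth. Then Assumption 1 holds.*

*Proof.* We have $C(x)=\min_{\phi\in\Psi(x)}\sum_ic^i((D^i-F^i(\phi))^+,Q^i)$, where $\Psi(x)=\{\phi\in\Pi:Q-D+F(\phi)\ge0\}$. The growth bound and lower semicontinuity follow from the compactness of $\Pi$.

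Let $x_n\to x$ in $K$ and let $\phi$ be optimal at $x$. Pick $\phi_n\in\Psi(x_n)$. Along a subsequence, $\phi_n\to\bar\phi\in\Psi(x)$. For $\lambda\in(0,1)$, put $\phi_\lambda=\lambda\bar\phi+(1-\lambda)\phi$. Define $\tilde\phi_n^e=\phi^e_n$ if $\phi^e=\bar\phi^e$, and $\tilde\phi^e_n=\phi_\lambda^e$ otherwise, so that $\tilde\phi_n\to\phi_\lambda$.

If $\phi$ and $\bar\phi$ agree on $K_i$, then $F^i(\tilde\phi_n)=F^i(\phi_n)$. Otherwise strict concavity gives $Q^i-D^i+F^i(\phi_\lambda)>0$. Hence $\tilde\phi_n\in\Psi(x_n)$ for large $n$. Letting $n\to\infty$ and then $\lambda\to0$ proves upper semicontinuity. ∎

### 3.2 Equivalent formulation of the problem

Once $\nu$ is chosen, the ISO solves the day ahead problem at each instant [12, Proposition 3.8]. As in [12], we therefore study
$$V(t,x)=\inf\Big\{\mathbb E\int_t^T\big(C(X_s)+h(Q_s,\nu_s)\big)ds:\ X_t=x,\ X_s\in K\text{ for all }s\in[t,T]\text{ a.s.}\Big\},\tag{3.1}$$
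with $\inf\emptyset=+\infty$. We extend $C$ to $\mathbb R^{2N}$ by composing it with the projection onto the closed convex set $K$.

## 4 Control problem with state constraints

In this section $U$ is any compact metric space and $\mathcal S=[0,T]\times\mathbb R^d$, with points $z=(t,x)$. The functions $b,\sigma,f$ are continuous on $\mathcal S\times U$. Uniformly in $u$, the coefficients $b,\sigma$ are Lipschitz in $z$ and $f$ has polynomial growth. For a predictable $U$-valued control $\nu$, put $Z_s=(s,X_s)$ and
$$dX_s=b(Z_s,\nu_s)ds+\sigma(Z_s,\nu_s)dW_s,\quad Z_t=z,\qquad J(\nu;z)=\mathbb E\int_t^Tf(Z_s,\nu_s)ds.$$

Let $\mathcal C\subseteq\mathcal S$ be closed, and let $\mathcal O$ be its interior relative to $\mathcal S$. We denote by $V(z)$ the infimum of $J(\nu;z)$ over the controls that keep $Z$ in $\mathcal C$ on $[t,T]$ almost surely. The function $V^\circ$ is defined on $\mathcal O$ in the same way, with $\mathcal O$ in place of $\mathcal C$.

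With $\mathcal L^u\varphi=b(z,u)\cdot\nabla\varphi+\frac12\mathrm{Tr}(\sigma\sigma^\top(z,u)\nabla^2\varphi)$, the HJB equation is
$$\mathcal H\varphi:=-\partial_t\varphi+\sup_{u\in U}\{-\mathcal L^u\varphi-f(\cdot,u)\}=0.\tag{4.1}$$

**Definition 4.1.** All functions here are real valued with polynomial growth. Viscosity inequalities are required for $t<T$, with $C^2$ test functions and extrema relative to the stated set.

- A *supersolution* is an lsc function $v$ with $\mathcal Hv\ge0$ on $\mathcal C$ and $v(T,\cdot)\ge0$.
- A *subsolution* is a usc function $w$ with $\mathcal Hw\le0$ on $\mathcal O$ and $w(T,\cdot)\le0$.
- A *constrained solution* is a function $w$ on $\mathcal C$ such that $w_*$ is a supersolution and $w^*|_{\mathcal O}$ is a subsolution.

We use three standard facts.

- **(F1)** For $k\ge2$, we have $\mathbb E\sup_s|X_s|^k\le M_k(1+|x|^k)$. Also $\mathbb E\sup_{s\le t+\delta}|X_s-x|^4\le M\delta^2(1+|x|^4)$ [15, Section 2.5]. In particular, the paths from a given point are equicontinuous in probability, uniformly over controls.
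- **(F2)** Conditionally on $\mathcal F_\tau$, where $\tau$ is a stopping time, the future of $(X,\nu)$ has the law of a controlled pair started at $Z_\tau$ [8].
- **(F3)** For continuous running and terminal costs of polynomial growth, the unconstrained value function is continuous, has polynomial growth, and is a viscosity solution of its HJB equation [15, Section 3.1], [16, Section 4.3].

By (F1) and the Cauchy–Schwarz inequality, an event of probability $\varepsilon$ contributes at most $M\sqrt\varepsilon$ to any expected cost, locally uniformly in $z$.

**Assumption 2.** We have $\mathcal C=\overline{\mathcal O}$, and from every $z\in\mathcal O$ some control keeps $Z$ in $\mathcal O$.

### 4.1 Supersolution property

**Definition 4.2.** A *penalty* is a continuous function $P:\mathcal S\to\mathbb R_+$ of polynomial growth that vanishes on $\mathcal C$ and has the following property. For every starting point with $t<T$ and every sequence of controls,
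$$\mathbb E\int_t^TP(Z^n_s)ds\to0\quad\Longrightarrow\quad\sup_sd_{\mathcal C}(Z^n_s)\to0\text{ in probability}.$$

By (F1), $d_{\mathcal C}$ is a penalty. Fix any penalty $P$. Let $V_\rho$ be the unconstrained value for the running cost $f+\rho P$, and put $\underline V=\sup_{\rho\ge0}V_\rho$. This function is lsc. Moreover $\underline V\le V$, and $V\le V^\circ$ on $\mathcal O$.

**Proposition 4.3.** *Under Assumption 2, the following hold.*

*(i) If $t<T$ and $\underline V(z)<\infty$, there are controls $\nu^n$ such that $\limsup_nJ(\nu^n;z)\le\underline V(z)$ and $\sup_sd_{\mathcal C}(Z^n_s)\to0$ in probability. In particular, $z\in\mathcal C$.*

*(ii) The restriction of $\underline V$ to $\mathcal C$ is a constrained solution, and it is the smallest supersolution.*

*Proof.* (i) Take $\nu^n$ to be $1/n$-optimal for $V_n(z)$. Since $J(\cdot\,;z)$ is bounded, the expected integral of $P$ tends to zero.

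(ii) By (F1), there is $p$ such that $|V_0|$ and $|V^\circ|$ are at most $M(T-t)(1+|x|^p)$. Since $\underline V$ is lsc and $\mathcal C=\overline{\mathcal O}$, the same bound holds for $|\underline V|$ on $\mathcal C$. This gives the growth and terminal conditions.

Each $V_\rho$ solves $\mathcal HV_\rho=\rho P$. It is thus a subsolution on $\mathcal O$, and so is $\underline V^*$ [9, Lemma 4.2].

Now let $\underline V-\varphi$ have a strict local minimum on $\mathcal C$ at $z_0$, with $t_0<T$. By (i), this is a strict local minimum on $\mathcal S$. Since $V_\rho\uparrow\underline V$, the functions $V_\rho-\varphi$ have local minima $z_\rho\to z_0$. There $\mathcal H\varphi(z_\rho)\ge0$, so $\mathcal H\varphi(z_0)\ge0$.

Finally, any supersolution $v$ satisfies $\mathcal Hv\ge\rho P$ on $\mathcal C$, because $P=0$ there. Theorem A.1, with $\mathcal C'=\mathcal S$ and cost $f+\rho P$, gives $V_\rho\le v$. ∎

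### 4.2 Subsolution property

A *rule* is a predictable $U$-valued functional $a$ of a Brownian path. We *follow $a$ from a stopping time $\tau$* by using the control $a_{s-\tau}(W_{\tau+\cdot}-W_\tau)$ for $s>\tau$. By (F2), the definition of $V^\circ$ and Assumption 2 are unchanged if only rules are allowed.

The next lemma uses the observation of [6] that an open constraint is stable up to an event of small probability. The lemma after it replaces the Lipschitz feedback assumed in [6, 12].

**Lemma 4.4.** *Let $\varepsilon>0$, and let $a$ be a rule that keeps $Z$ in $\mathcal O$ from $z$. There are relatively open sets $B\subseteq A$, with $z\in B$ and $\overline A$ compact in $\mathcal O$, such that the following holds for all $z'\in B$. From $z'$, the rule $a$ keeps $Z$ in $A$ with probability at least $1-\varepsilon$, and $J(a;z')\le J(a;z)+\varepsilon$.*

*Proof.* The range of the path from $z$ is almost surely a compact subset of $\mathcal O$. With probability at least $1-\varepsilon/2$, it therefore lies in a fixed compact subset. Let $A$ be a small neighborhood of that subset.

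Drive the paths from $z$ and $z'$ by the same Brownian motion and parametrize them by elapsed time, freezing the time argument of $b,\sigma$ after $T$. By Gronwall's lemma, their uniform distance is $O(|z-z'|)$ in $L^2$. Both claims follow for $z'$ near $z$, the second by uniform integrability. ∎

**Lemma 4.5.** *Suppose Assumption 2 holds, and let $\tau$ be a stopping time with $Z_\tau\in\mathcal O$.*

*(i) The control can be changed after $\tau$ so that $Z$ stays in $\mathcal O$ on $[\tau,T]$.*

*(ii) For $z\in\mathcal O$ and $\varepsilon>0$, there is a neighborhood $B$ of $z$, independent of $\tau$, such that on $\{Z_\tau\in B\}$ this can be done with conditional expected cost at most $V^\circ(z)+\varepsilon$.*

*Proof.* (i) Lemma 4.4 with $\varepsilon=1/2$ gives countably many triples $(a_j,B_j,A_j)$ such that the $B_j$ cover $\mathcal O$. Choose the least $j$ with $Z_\tau\in B_j$, and follow $a_j$ until $Z$ leaves $A_j$. At that time $Z$ is still in $\mathcal O$, and we repeat the procedure. By the strong Markov property of $W$, each attempt lasts until $T$ with conditional probability at least $1/2$. So almost surely only finitely many attempts are made.

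(ii) Apply Lemma 4.4 to an $\varepsilon'$-optimal rule at $z$, and switch to (i) on leaving $A$. The conditional cost is at most $V^\circ(z)+2\varepsilon'+M\sqrt{\varepsilon'}$. Take $\varepsilon'$ small. ∎

**Proposition 4.6.** *Every subsolution $w$ satisfies $w\le V^\circ$ on $\mathcal O$.*

*Proof.* Fix a compact set $A\subset\mathcal O$. We first extend $w$ from $A$ to $\mathcal S$. Choose a smooth $\chi:\mathcal S\to[0,1]$ that vanishes near $A$ and equals $1$ outside a compact set $A'\subset\mathcal O$. Let $A''\subset\mathcal O$ be a compact neighborhood of $A'$, and let $m>\sup_{A''}|w|$. Put
$$\tilde w=\max(w-2m\chi,-m)\ \text{ on }A'',\qquad\tilde w=-m\ \text{ elsewhere}.$$
This function is bounded and usc, and it equals $w$ on $A$. Take a continuous $\chi_0:\mathcal S\to[0,1]$ that vanishes on $A$ and equals $1$ on the support of $\chi$. Set
$$\ell=f+\chi_0\big(|f|+2m|\partial_t\chi+\mathcal L^u\chi|\big).$$

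Then $\tilde w$ satisfies the subsolution inequality on $\mathcal S$ for the cost $\ell$. Indeed, where $\tilde w>-m$, a test function $\varphi$ for $\tilde w$ gives the test function $\varphi+2m\chi$ for $w$. Where $\tilde w=-m$, we have $\ell\ge0$ and $\varphi$ has a local minimum.

For $s'\in(0,T]$, choose bounded continuous functions decreasing to $\tilde w(s',\cdot)$. By (F3) and Theorem A.1 on $[0,s']$, $\tilde w$ lies below the unconstrained values with running cost $\ell$ and these terminal costs. Passing to the limit and using (F2), we see that $\tilde w(Z_s)+\int_t^s\ell(Z_r,\nu_r)dr$ is a submartingale for every control.

Let $z\in A$, and let $\tau$ be the exit time from $A$, capped at $T$. Apply optional sampling to finitely valued stopping times decreasing to $\tau$. Upper semicontinuity and Fatou's lemma give
$$w(z)\le\mathbb E\Big[\int_t^\tau f(Z_s,\nu_s)ds+w(Z_\tau)\Big].$$
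Now take a control that keeps $Z$ in $\mathcal O$, and let $A$ exhaust $\mathcal O$. Almost surely $\tau=T$ eventually. Dominated convergence yields $w(z)\le J(\nu;z)$. ∎

**Proposition 4.7.** *Under Assumption 2, $V^\circ$ is a subsolution and $(V^\circ)_*$ is a supersolution. Hence $V^\circ$, extended to $\mathcal C\setminus\mathcal O$ by $(V^\circ)_*$, is a constrained solution.*

*Proof.* The growth and terminal conditions follow from $|V^\circ|\le M(T-t)(1+|x|^p)$. Lemma 4.5(ii) shows that $V^\circ$ is usc.

Let $V^\circ\le\varphi$ on a compact neighborhood $A\subset\mathcal O$ of $z$, with equality at $z$ and $t<T$. Use a constant control $u$ until the time $\tau$, the minimum of $t+\delta$ and the exit time from $A$. Cover $A$ by finitely many neighborhoods from Lemma 4.5(ii) on which $\varphi$ oscillates by at most $\varepsilon$, and continue after $\tau$ accordingly. As $\varepsilon\to0$, we obtain
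$$\varphi(z)\le\mathbb E\Big[\int_t^\tau f(Z_s,u)ds+\varphi(Z_\tau)\Big].$$
Apply Itô's formula, divide by $\delta$ and let $\delta\to0$. Since $u$ is arbitrary, $\mathcal H\varphi(z)\le0$.

For the supersolution property we use Perron's argument. Suppose $(V^\circ)_*-\varphi$ has a strict local minimum, equal to zero, at $z_0\in\mathcal C$, with $t_0<T$ and $\mathcal H\varphi(z_0)<0$. For small $r$ and then small $\delta>0$, replacing $V^\circ$ by $\max(V^\circ,\varphi+\delta)$ in $\mathcal O\cap B(z_0,r)$ gives a subsolution. It exceeds $V^\circ$ somewhere, which contradicts Proposition 4.6. ∎

### 4.3 Link between the value functions

We give two conditions under which $\underline V=V^\circ$. The first is the PIC. By continuity of $b$, it follows from [12, Assumption 3].

**Assumption 3.** We have $\mathcal C=[0,T]\times\Gamma$ with $\Gamma$ closed. For each $z_0\in[0,T]\times\partial\Gamma$, there are $u_0\in U$ and $r>0$ such that
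$$\sigma(z,u_0)=0,\qquad B\big(x+\varepsilon b(z_0,u_0),r\varepsilon\big)\subseteq\Gamma$$
for all $z=(t,x)\in\mathcal C\cap B(z_0,r)$ and $\varepsilon\in(0,r)$.

**Proposition 4.8.** *Assumption 3 implies Assumption 2. It also implies that $V=\underline V$ is continuous on $\mathcal C$ and equals $V^\circ$ on $\mathcal O$.*

*Proof.* Clearly $\mathcal C=\overline{\mathcal O}$. Fix $z_0,u_0,r$ as in the assumption. Let $\zeta_\varepsilon(z)=(t+\varepsilon,x_\varepsilon)$ be the flow of the vector field $(1,b(\cdot,u_0))$. There is $r'>0$ such that, for $z\in\mathcal C\cap B(z_0,r')$ and $0<\varepsilon\le r'\wedge(T-t)$,
$$\zeta_\varepsilon(z)\in B(z_0,r),\qquad|x_\varepsilon-x-\varepsilon b(z_0,u_0)|\le r\varepsilon/2.\tag{4.2}$$
Hence $\zeta_\varepsilon(z)\in\mathcal O$, and this flow is the state process under the control $u_0$.

To prove viability, attach an instruction to a ball around each point of $\mathcal C$. At a boundary point, the ball is $B(z_0,r')$ and the instruction is to use $u_0$ for a time $r'$. At an interior point, take a ball whose closed double meets $\mathcal S$ only in $\mathcal O$, and use a fixed control until $Z$ leaves the double. Extract a countable subcover. At each stage, obey the first ball that contains the current point.

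The switching times cannot accumulate. Otherwise, by continuity of the path, the switching points would lie in a compact set and only finitely many balls would be used. Each stage would then last a time, or cover a distance, bounded from below, which is impossible. This proves Assumption 2.

Let $w=(V^\circ)^*$ on $\mathcal C$. We argue as in [6, Proposition 4.12] and [12, Proposition 4.8]. At a boundary point with $t_0<T$, using $u_0$ for a time $\varepsilon$ gives
$$V(z_0)\le M\varepsilon+V^\circ(\zeta_\varepsilon(z_0)),\qquad V^\circ(z)\le M\varepsilon+V^\circ(\zeta_\varepsilon(z))$$
for $z\in\mathcal O$ near $z_0$. The first inequality gives $V(z_0)\le w(z_0)$. Letting $z\to z_0$ in the second gives $w(z_0)\le M\varepsilon+w(\zeta_\varepsilon(z_0))$. Since $w$ is usc, it follows that $w(\zeta_\varepsilon(z_0))\to w(z_0)$.

By (4.2), Theorem A.1 applies with $\mathcal C'=\mathcal C$ and $\xi_\varepsilon=\zeta_\varepsilon(z_0)-z_0$. Therefore $w\le\underline V\le V\le w$. ∎

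The second condition says nothing about the direction of the drift on the boundary. In it, $R\subseteq\mathbb R^d$ is a closed convex set that no control can leave. One may always take $R=\mathbb R^d$.

**Assumption 4.**

(i) We have $\mathcal C=\{g\ge0\}$, where $g$ is continuous on $\mathcal S$, concave in $x$, and $\sup_xg(t,x)>0$ for every $t$.

(ii) There is a compact set $U_0\subseteq U$ such that, from each point of $\mathcal O$, some $U_0$-valued control keeps $Z$ in $\mathcal O$.

(iii) For each $\Lambda>0$ there are $\eta\in(0,1)$, a nondecreasing function $\omega$ with $\omega(0+)=0$, and a Borel map $\mathfrak m=\mathfrak m(t,x,y,u,u_0,\theta)\in U$ with the following property. Let $x,y\in R$ satisfy $|x|\le\Lambda$ and $|y-x|\le\eta$. Let $t\in[0,T]$, $u\in U$, $u_0\in U_0$, $\theta\in[0,\eta]$ and $x_\theta=(1-\theta)x+\theta y$. Then
$$\begin{aligned}(b,\sigma)(t,x_\theta,\mathfrak m)&=(1-\theta)(b,\sigma)(t,x,u)+\theta\,(b,\sigma)(t,y,u_0),\\ f(t,x_\theta,\mathfrak m)&\le f(t,x,u)+\omega(\theta).\end{aligned}\tag{4.3}$$

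By concavity, (i) gives $\mathcal O=\{g>0\}$ and $\overline{\mathcal O}=\mathcal C$. Hence Assumption 4 implies Assumption 2.

**Remark 4.9.** In the following two cases, (i) and Assumption 2 imply (ii) and (iii), with $R=\mathbb R^d$ and for every $f$.

(a) The set $U$ is convex and $(b,\sigma)$ is affine in $(x,u)$. Take $U_0=U$ and $\mathfrak m=(1-\theta)u+\theta u_0$. The volatility need not vanish anywhere.

(b) We have $u=(\mu,\alpha)\in U'\times[0,1]^d$ with $U'$ convex, and $b$ is affine in $(x,\mu)$ and independent of $\alpha$. The volatility is $\sigma=\mathrm{diag}((1-\alpha^i)\Sigma^i(t,x))$, with arbitrary positive $L$-Lipschitz functions $\Sigma^i$. Take $U_0=U'\times\{\mathbf 1\}$. Then (ii) follows by taking expectations, since $g(s,\mathbb EX_s)\ge\mathbb Eg(Z_s)>0$. For (iii), mix $\mu$ linearly and put
$$1-\tilde\alpha^i=(1-\alpha^i)(1-\theta)\,\Sigma^i(t,x)/\Sigma^i(t,x_\theta).$$
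This lies in $[0,1]$ once $L\eta\le\Sigma^i$ on $[0,T]\times\{|x|\le\Lambda\}$.

In both cases $\mathfrak m\to u$ uniformly as $\theta\to0$, which gives the second line of (4.3).

Mixing with a strictly feasible point is Slater's classical device. It does not apply directly here, because (4.3) holds only for nearby states and two trajectories drift apart. We halve their distance at the points of a time grid and double the mixing weight at the same moments. This leaves the mixture unchanged.

**Proposition 4.10.** *Suppose Assumption 4 holds. If $x,y\in R$, $(t,x)\in\mathcal C$ and $(t,y)\in\mathcal O$, then*
$$\limsup_{\theta\downarrow0}V^\circ\big(t,x+\theta(y-x)\big)\le\underline V(t,x).$$
*In particular, $V^\circ(t,x)=\underline V(t,x)$ when $(t,x)\in\mathcal O$ and $x\in R$.*

*Proof.* We may assume $t<T$. Put $z=(t,x)$ and fix $\varepsilon\in(0,1)$.

**Step 1: constants that do not depend on $\theta$.** By (F1), choose $\Lambda>|x|$ such that $\mathbb P(\sup_s|X_s|\ge\Lambda)\le\varepsilon$ for every control started at $z$. Let $\eta,\omega,\mathfrak m$ correspond to $\Lambda$. Moving $y$ toward $x$ only rescales $\theta$, so we may assume $|y-x|\le\eta/2$.

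Take a uniform grid $t=t_0<\dots<t_n=T$. By (F1), a controlled process started in $\{|x'|\le\Lambda+1\}$ moves by $\eta/4$ within one step with probability $O(n^{-2})$. Fix $n$ so that this probability is at most $\varepsilon/n$.

Put $m_0=g(t,y)>0$. Given $m_k>0$, the set
$$A_k=\{(t_k,y'):|y'|\le\Lambda+1,\ g(t_k,y')\ge m_k/4\}$$
is compact in $\mathcal O$. By Assumption 4(ii) and Lemma 4.4, there are $m_{k+1}\in(0,m_k/4)$ and finitely many $U_0$-valued rules with the following property. From each point of $A_k$, one of these rules, chosen in a Borel way, keeps $g>m_{k+1}$ with probability at least $1-\varepsilon/n$.

**Step 2: a companion process.** Let $0<\theta\le2^{-n}\eta$, and put $\theta_k=2^k\theta$ and $\delta=\theta m_n/2$. By Proposition 4.3(i), (F1) and the continuity of $g$, there is a control $\nu$ such that
$$J(\nu;z)\le\underline V(z)+\varepsilon,\qquad\mathbb P\big(\min_sg(Z_s)\le-\delta\big)\le\varepsilon.$$
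Let $X$ be its state. On $[t_k,t_{k+1}]$, let $Y^k$ be the state process started from
$$Y^0_{t_0}=y,\qquad Y^k_{t_k}=\tfrac12\big(Y^{k-1}_{t_k}+X_{t_k}\big)\quad(k\ge1).$$
Its control $\nu^k$ follows the rule selected in Step 1. If the starting point is outside $A_k$, it is a constant in $U_0$. All these processes take values in $R$.

Let $\tau$ be the first time, capped at $T$, at which one of the following inequalities fails, where $s\in[t_k,t_{k+1}]$:
$$|X_s|<\Lambda,\quad g(Z_s)>-\delta,\quad|X_s-X_{t_k}|<\tfrac\eta4,\quad|Y^k_s-Y^k_{t_k}|<\tfrac\eta4,\quad g(s,Y^k_s)>m_{k+1}.$$

We claim that, if there is no failure in the steps before step $k$, then $|Y^k_{t_k}-X_{t_k}|\le\eta/2$ and $(t_k,Y^k_{t_k})\in A_k$. This is true for $k=0$. If it holds for $k$, then $|Y^k-X|\le\eta$ until $t_{k+1}\wedge\tau$. If step $k$ has no failure, this distance is halved at $t_{k+1}$, and concavity gives
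$$g(t_{k+1},Y^{k+1}_{t_{k+1}})\ge(m_{k+1}-\delta)/2\ge m_{k+1}/4.$$
This proves the claim. Each of the last three inequalities thus fails during a given step with conditional probability at most $\varepsilon/n$. Hence $\mathbb P(\tau<T)\le5\varepsilon$.

**Step 3: the mixture.** For $s\in[t_k,t_{k+1}]$ with $s\le\tau$, define
$$\tilde X_s=X_s+\theta_k(Y^k_s-X_s).$$
This process is continuous at the grid points, because $\theta_k$ doubles when $Y^k-X$ is halved. By (4.3), it is the state process started at $x+\theta(y-x)$ under the control $\mathfrak m(s,X_s,Y^k_s,\nu_s,\nu^k_s,\theta_k)$. By concavity,
$$g(s,\tilde X_s)\ge\theta_km_{k+1}-\delta\ge\delta>0\qquad(s\le\tau).$$
After $\tau$, keep the state in $\mathcal O$ by Lemma 4.5(i). Using the second line of (4.3) on $\{\tau=T\}$, we obtain
$$V^\circ\big(t,x+\theta(y-x)\big)\le\underline V(z)+\varepsilon+T\omega(2^n\theta)+M\sqrt\varepsilon,$$
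where $M$ depends only on $x$ and the data. Let $\theta\to0$ and then $\varepsilon\to0$. For the last assertion, take $y=x$. ∎

**Theorem 4.11.**

*(i) Suppose Assumption 2 holds. At each $z\in\mathcal O$, the smallest value taken by a constrained solution is $\underline V(z)$ and the largest is $V^\circ(z)$. Consequently, the following are equivalent:*

- *every subsolution lies below every supersolution on $\mathcal O$;*
- *all constrained solutions agree on $\mathcal O$;*
- *$\underline V=V^\circ$ on $\mathcal O$.*

*At every point of $\mathcal O$ where $\underline V=V^\circ$, the function $V$ takes this value and is continuous. Moreover, $V_\rho\to V$ uniformly on compact sets of such points.*

*(ii) Suppose in addition that $(V^\circ)_*=\underline V$ on $\mathcal C$. Then $V_*=\underline V$ is the lsc envelope of every constrained solution. In particular, it is the only lsc constrained solution.*

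*(iii) The three properties in (i) and the conclusions of (ii) hold under Assumption 3, in which case $V$ is continuous on $\mathcal C$. They also hold under Assumption 4 with $R=\mathbb R^d$.*

*Proof.* By Propositions 4.3 and 4.6, every constrained solution $w$ satisfies $\underline V\le w_*$ on $\mathcal C$ and $w^*\le V^\circ$ on $\mathcal O$. Both bounds are attained, by Propositions 4.3 and 4.7. This gives the equivalences. On $\mathcal O$, the function $V$ lies between the lsc function $\underline V$ and the usc function $V^\circ$. This gives continuity, and Dini's theorem gives uniform convergence.

For (ii), both $w_*$ and $V_*$ lie between $\underline V$ and $(V^\circ)_*$. Part (iii) follows from Propositions 4.8 and 4.10. ∎

**Remark 4.12.** Under Assumption 3, a constrained solution $w$ satisfies $w=V$ on $\mathcal O$ and $w_*=V$ on $\mathcal C$. Suppose also that $w^*$ is continuous at each boundary point along a curve from the interior, as the class $R(O)$ requires. Then $w=V$ everywhere. This recovers [12, Theorem 4.10] without its feedback assumption and without a Lipschitz cost. Some convention on the boundary is unavoidable, since raising a solution at a single boundary point gives another solution.

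## 5 Solving the planning problem for an arbitrary budget

We return to (2.1) and (3.1), with $f=C+h$. Equation (4.1) becomes
$$-\partial_t\varphi-p_D\cdot\nabla_D\varphi+\sup_{(\mu,\alpha)\in U}\Big\{-\mu\cdot\nabla_Q\varphi-\frac12\sum_i\big(\sigma^i(1-\alpha^i)(Q^i-\hat Q^i)\big)^2\partial^2_{Q^iQ^i}\varphi-h\Big\}=C,\tag{5.1}$$
with zero terminal value. The additional clock variable of [12] is here identified with $t$.

A *plan* is a measurable deterministic function $\mu:[0,T]\to U_{\bar\mu}$, used with $\alpha=\mathbf 1$. We define the *reserve* of a state by
$$g(t,x)=\max_{\mu}\ \min_{s\in[t,T]}G\Big(x+\int_t^s(\mu_r,p_D(r))\,dr\Big),\qquad\mathcal K=\{g\ge0\},\qquad\mathcal O=\{g>0\}.$$
The maximum over plans is attained by weak compactness. From the properties of $G$, the function $g$ is Lipschitz, concave in $x$ and nondecreasing in $Q$. It satisfies
$$g\le G,\qquad g(T,\cdot)=G,\qquad g(t,x+m\mathbf v)=g(t,x)+m.$$
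Along a maximizing plan started at $z$, we have $g(Z_s)\ge g(z)$, because the rest of the plan remains available.

**Proposition 5.1.** *There is $c>0$ such that, for every control and every stopping time $\tau\in[t,T]$,*
$$\mathbb E\int_t^Td_K(X_s)ds\ge c\,\mathbb E\big[(T-\tau)\,(1\wedge g^-(Z_\tau))^2\big].\tag{5.2}$$
*A control keeps $X$ in $K$ if and only if it keeps $Z$ in $\mathcal K$. Such a control exists exactly when $z\in\mathcal K$. Moreover, $P(t,x)=d_K(x)$ is a penalty for $\mathcal K$.*

*Proof.* By (F2), it suffices to prove (5.2) for $\tau=t$. The mean $\bar x_s=\mathbb EX_s$ is the trajectory of the plan $\mathbb E\mu_s$. Hence $G^-(\bar x_s)$ reaches at least the level $a=1\wedge g^-(z)$. This function of $s$ is $L$-Lipschitz, with $L$ depending only on the data. It therefore stays at or above $a/2$ on an interval of length
$$\min\Big(T-t,\frac a{2L}\Big)\ge a(T-t)\min\Big(1,\frac1{2LT}\Big).$$
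Since $G^-$ is convex, Lipschitz and zero on $K$, we have $G^-(\bar x_s)\le\mathbb EG^-(X_s)\le M\,\mathbb Ed_K(X_s)$. This proves (5.2).

If $X$ stays in $K$, then (5.2) at deterministic times, together with continuity, shows that $Z$ stays in $\mathcal K$. The converse follows from $g\le G$. From a point of $\mathcal K$, a maximizing plan is admissible.

Finally, suppose the left side of (5.2) tends to zero along a sequence of controls. Then $g^-(Z^n_s)\to0$ in probability for each $s<T$, and uniformly in $s$ by equicontinuity. We conclude with $d_{\mathcal K}\le|\mathbf v|\,g^-$. ∎

We can thus apply Section 4 with $\mathcal C=\mathcal K$ and $P=d_K$, which is the penalty proposed in [12].

**Remark 5.2.** Below the threshold in (1.1), the domain must change and the PIC must fail. Suppose $\bar\mu<h_\mu\cdot p_D(t)^+$ for some $t<T$. Put $n^i=h^i_\mu$ if $p_D^i(t)>0$, and $n^i=0$ otherwise. Let $\phi$ maximize $n\cdot F$ on $\Pi$, and take $x=(Q,D)\ge0$ with $Q-D=-F(\phi)$.

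This point minimizes $n\cdot(Q-D)$ on $K$, and every plan initially decreases that quantity. So $x\in K$ but $V(t,x)=\infty$. At the point $x'=x-g(t,x)\mathbf v$, we have $g(t,x')=0<G(x')$. No plan from $(t,x')$ can enter $\mathcal O$ while $G$ remains positive, since continuing optimally would give $g(t,x')>0$.

**Proposition 5.3.** *Under Assumption 1, Assumption 4 holds for $\mathcal K$ with $R=\{Q\ge\hat Q\}$.*

*Proof.* Parts (i) and (ii) follow from the properties of $g$, with $U_0=U_{\bar\mu}\times\{\mathbf 1\}$. On $R$, replace $\alpha$ by $\beta^i=(1-\alpha^i)(Q^i-\hat Q^i)$. The set
$$\{(x,\mu,\beta):\mu\in U_{\bar\mu},\ 0\le\beta\le Q-\hat Q\}\tag{5.3}$$
is convex, and the drift, the volatility and $h$ are affine on it. Define $\mathfrak m$ by taking convex combinations in (5.3) and recovering $\alpha$, with $\alpha^i=1$ when $Q^i=\hat Q^i$. The first line of (4.3) then holds for all $x,y\in R$ and $\theta\in[0,1]$. The second holds because $h$ changes by $O(\theta)$ and $C$ is locally uniformly continuous. ∎

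Outside $R$, we use monotonicity instead.

**Proposition 5.4.** *Under Assumption 1, $(V^\circ)_*=\underline V$ on $\mathcal K$.*

*Proof.* Only the inequality $\le$ needs proof, and we may assume $t<T$. Let $z\in\mathcal K$ and $\theta\in(0,1/2)$. By Proposition 4.3(i), choose $\nu$ such that
$$J(\nu;z)\le\underline V(z)+\theta,\qquad\mathbb P\big(\min_sg(Z_s)\le-\theta^2/2\big)\le\theta.$$
Use the same control from $x+(\theta\mathbf 1,\theta^2\mathbf 1)$. The new state satisfies $\tilde Q^i-Q^i=\theta\mathcal E^i$ and $\tilde D-D=\theta^2\mathbf 1$, where $\mathcal E^i$ is the stochastic exponential of $\int\sigma^i(1-\alpha^i)dW^i$. The suprema of $\mathcal E^i$ and $1/\mathcal E^i$ have moments bounded independently of $\nu$.

Let $\tau$ be the first time, capped at $T$, at which $\min_i\mathcal E^i\le2\theta$ or $g(Z)\le-\theta^2/2$. Up to time $\tau$,
$$g(s,\tilde X_s)\ge g(s,X_s+\theta^2\mathbf v)\ge\theta^2/2.$$
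After $\tau$, continue by Lemma 4.5(i). As $\theta\to0$, we have $\mathbb P(\tau<T)\to0$ and $\sup_{s\le\tau}|\tilde X_s-X_s|\to0$ in probability. By (F1) and the local uniform continuity of $f$, the new cost is at most $\underline V(z)+o(1)$. ∎

**Theorem 5.5.** *Let $\bar\mu\ge0$ be arbitrary, and suppose Assumption 1 holds.*

*(i) The value $V$ is finite exactly on $\mathcal K$. Its envelope $V_*$ is the only lsc constrained solution of (5.1) on $\mathcal K$. The penalized values $V_\rho$ increase to $V_*$ on $\mathcal K$, and to $+\infty$ outside $\mathcal K$ for $t<T$.*

*(ii) At each point of $\mathcal O$ with $Q\ge\hat Q$, the function $V$ is continuous and equals $V^\circ$, $V_*$ and every constrained solution. The convergence $V_\rho\to V$ is uniform on compact sets of such points.*

*(iii) If $C$ is convex on $K\cap R$, then at every point of $\mathcal K$ with $Q\ge\hat Q$ we have $V=V_*$, and an optimal control exists.*

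*(iv) If (1.1) holds, then $V$ is continuous on $\mathcal K$ and (ii) holds on all of $\mathcal O$. If moreover $p_D\ge0$, then $\mathcal K=[0,T]\times K$.*

*Proof.* Part (i) follows from Propositions 4.3, 5.1 and 5.4, and Theorem 4.11(ii). Part (ii) follows from Propositions 5.3 and 4.10, and Theorem 4.11(i).

(iii) Proposition 4.10 with $y=x+\mathbf v$ gives points $x_n\to x$ in $R$ and admissible controls from $(t,x_n)$ whose costs have upper limit at most $\underline V(t,x)$. The corresponding pairs $(\mu^n,\beta^n)$ are bounded in $L^2(ds\otimes d\mathbb P)$. By Mazur's lemma, convex combinations of their tails converge strongly. The same combinations of the states then converge, uniformly in time, in $L^2$.

The sets $K$ and (5.3) are closed and convex, so the limit defines an admissible control from $(t,x)$. For $x\in K$, the running cost is nonnegative, continuous and convex in the variables (5.3). By Fatou's lemma, the limit costs at most $\underline V(t,x)$. Since $\underline V\le V$, it is optimal.

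(iv) Let $G'$ be $G$ with the entry $\min_iD^i$ removed, and put $\Gamma=\{G'\ge0\}$. For small $\kappa>0$, the control $u_0=(p_D(t_0)^++2\kappa\mathbf 1,\mathbf 1)$ belongs to $U$. It removes the noise and satisfies $G'(x+\varepsilon b(z_0,u_0))\ge G'(x)+\kappa\varepsilon$. Since $G'$ is Lipschitz, $\Gamma$ satisfies Assumption 3, and Proposition 4.8 applies to it.

From a point of $\mathcal K$ the demand stays nonnegative, so the constraints $\Gamma$ and $K$ give the same value. Hence $V$ is continuous on $\mathcal K$, and $V=V_*=\underline V$. From a point of $\mathcal O$ the demand stays positive. The plan $\mu=p_D^+$ never decreases $G'$, so a path from such a point that stays in $\{G'>0\}$ also stays in $\mathcal O$. Thus $V^\circ=V$ on $\mathcal O$. The same plan proves the last assertion. ∎

Part (iv) recovers the characterization in [12, Theorem 5.4]. Part (iii) covers the merit-order costs $c_Rq+(c_{NR}-c_R)(q-Q+\hat Q)^+$ with $0<c_R\le c_{NR}$. These are jointly convex, and partial minimization preserves convexity.

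**Proposition 5.6.** *Suppose that $|C(x)-C(y)|\le L(|x-y|^\gamma+|x-y|)$ on $K$ for some $\gamma\in(0,1]$. For every $z\in\mathcal O$ with $Q\ge\hat Q$ and every $a\in(0,1/2)$,*
$$0\le V(z)-V_\rho(z)=O(\rho^{-a\gamma})\qquad(\rho\to\infty).$$

*Proof.* The extension of $C$ satisfies the same bound, so $f$ has linear growth. Let $y_s$ be the trajectory of a maximizing plan from $z$. For large $\rho$, put $\delta=\rho^{-a}\le1$ and $\theta=\delta/g(z)\le1$.

Given any control $\nu$, let $\tau$ be the first time, capped at $T$, at which $g(Z)\le-\delta$. By the proof of Proposition 5.3, $(1-\theta)X+\theta y$ is a state process from $z$. Up to time $\tau$ it satisfies $g\ge\theta\delta>0$. Continuing it by Lemma 4.5(i), we obtain
$$V(z)\le J(\nu;z)+M\theta^\gamma+M\,\mathbb E\big[(T-\tau)(1+|X_\tau|)\big].$$
By (5.2), the expected penalty paid by $\nu$ is at least $c\rho\delta^2\,\mathbb E[T-\tau]$. Therefore
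$$V(z)-V_\rho(z)\le M\theta^\gamma+T\sup_\nu\mathbb E\big(M(1+|X_\tau|)-c\rho^{1-2a}\big)^+.$$
By (F1), the last term decays faster than any power of $\rho$. ∎

## 6 Examples

### 6.1 Long-term planning with a small budget

In the long-term Chilean scenario of [12, Section 6.3], we have $T=20$ years, $Q_0=2D_0\ge\hat Q$ and $p_D=D_0/17$. The threshold in (1.1) is $\bar\mu_0=h_\mu\cdot D_0/17$. With the budget $\lambda\bar\mu_0$, where $\lambda\le1$, the plan $\mu=\lambda D_0/17$ gives
$$Q_s-D_s=\big(1-(1-\lambda)s/17\big)D_0.$$
This is positive on $[0,20]$ when $\lambda>3/20$. Thus Theorem 5.5(ii) applies at the initial state for every budget above 15% of the threshold, even without using the transmission lines.

### 6.2 A dispatch cost that is not Lipschitz

Join two nodes by a line with resistance $r>0$ and flow range containing $[0,1/r]$. Take $c^i(q,Q)=q$, $Q=(2/r,0)$ and $D=(0,\delta)$, with $0\le\delta\le1/(2r)$. The optimal flow is the smallest solution of $\phi-r\phi^2/2=\delta$. Hence
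$$C(Q,D)=\frac2r\big(1-\sqrt{1-2r\delta}\big)-\delta.$$
This function is not Lipschitz at $\delta=1/(2r)$. Assumption 1 holds by Proposition 3.1.

### 6.3 Convexity and viability alone are not enough

Assumption 4(iii) cannot be dropped. Take $\mathcal C=[0,T]\times\{x^1\ge0\}$ with $d=2$, controls $(\mu,\kappa)\in[0,1]^2$, cost $f=1-\kappa^2$, and
$$dX^1=-\mu\,ds+\kappa X^2dW,\qquad dX^2=-\kappa X^1dW,$$
where $W$ is scalar. The control $(0,0)$ freezes the state, so parts (i) and (ii) of Assumption 4 hold. From $(x^1,0)$ one can move to the origin and then use $(0,1)$ at no cost. Hence $V(t,x^1,0)\le x^1$.

If $X^1$ stays positive, the angle $\vartheta=\arctan(X^2/X^1)$ satisfies
$$d\vartheta=\mu X^2|X|^{-2}ds-\kappa\,dW.$$
Since $\vartheta X^2\ge0$, Itô's formula for $\vartheta^2$ gives $\mathbb E\int_t^T\kappa_s^2ds\le\pi^2/4$. Thus $V^\circ\ge T-t-\pi^2/4$. By Theorem 4.11(i), uniqueness fails in the interior when $T>\pi^2/4$.

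## 7 Conclusions and future work

The budget determines the set on which the ISO's value is finite. On that set, the constrained HJB equation has exactly one lsc solution, whatever the budget. The general theorem reduces uniqueness in the interior to the equality of two value functions, and the PIC is only one way of obtaining this equality.

When (1.1) fails, we have not proved that $V$ is continuous on the boundary of $\mathcal K$, or at states with negative renewable capacity. At such points Theorem 5.5 identifies only $V_*$, unless part (iii) applies. We also do not claim that the exponent in Proposition 5.6 is optimal. Deciding these questions, and estimating the error of a discretized penalized equation, are natural next steps.

## A Comparison principle

The following is Soner's argument [18], in a form close to [6, Theorem A.3] and [12, Theorem B.2]. We include the proof because we need two different domains and a cost that is only continuous.

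**Theorem A.1.** *Let $\mathcal C\subseteq\mathcal C'$ be closed subsets of $\mathcal S$, and let $\mathcal O'$ be the interior of $\mathcal C'$. Let $v$ be lsc on $\mathcal C$ and $w$ be usc on $\mathcal C'$, both of polynomial growth. Suppose that $\mathcal Hv\ge0$ on $\mathcal C$ and $\mathcal Hw\le0$ on $\mathcal O'$ for $t<T$, and that $w\le v$ on $\mathcal C\cap\{t=T\}$.*

*Suppose also that, for each $z_0\in\mathcal C\setminus\mathcal O'$ with $t_0<T$, there are $r>0$ and vectors $\xi_\varepsilon$, $0<\varepsilon<r$, such that $|\xi_\varepsilon|\le\varepsilon/r$, $z_0+\xi_\varepsilon\in\mathcal S$, and*
$$\lim_{\varepsilon\to0}w(z_0+\xi_\varepsilon)=w(z_0),\qquad B(z+\xi_\varepsilon,r\varepsilon)\cap\mathcal S\subseteq\mathcal O'\quad\text{for all }z\in\mathcal C\cap B(z_0,r).$$
*Then $w\le v$ on $\mathcal C$.*

*Proof.* Choose $k$ so that $\Phi=e^{\lambda(T-t)}(1+|x|^2)^k$ grows faster than $v$ and $w$. Then choose $\lambda$ so that $-\partial_t\Phi-\mathcal L^u\Phi\ge1$ for all $u$. For $\iota>0$, the function $w_\iota=w-\iota\Phi$ satisfies $\mathcal Hw_\iota\le-\iota$ on $\mathcal O'$.

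If the claim fails, then for small $\iota$ the function $w_\iota-v$ has a positive maximum $m$ on $\mathcal C$, at a point $z_0$ with $t_0<T$. If $z_0\in\mathcal O'$, the last hypothesis holds with $\xi_\varepsilon=0$.

Fix $\kappa>0$. Over $z'\in\mathcal C'$ and $z\in\mathcal C$ within distance $1$ of $z_0$, maximize
$$w_\iota(z')-v(z)-\frac{\kappa}{2\varepsilon^2}|z'-z-\xi_\varepsilon|^2-|z-z_0|^4.$$
The value at $(z_0+\xi_\varepsilon,z_0)$ tends to $m$. The maximizers therefore satisfy $z'_\varepsilon-z_\varepsilon\to0$. By semicontinuity and the maximality of $m$,
$$z_\varepsilon\to z_0,\qquad z'_\varepsilon-z_\varepsilon-\xi_\varepsilon=o(\varepsilon).$$
Hence $z'_\varepsilon\in\mathcal O'$ for small $\varepsilon$, and $|z'_\varepsilon-z_\varepsilon|\le\varepsilon/r+o(\varepsilon)$.

Put $p=\kappa\varepsilon^{-2}(z'_\varepsilon-z_\varepsilon-\xi_\varepsilon)=o(1/\varepsilon)$, and apply the theorem on sums [9, Theorem 3.2] in the variables $(t,x)$. It gives $(p,A')$ in the closed superjet of $w_\iota$ at $z'_\varepsilon$, and $(p,A)$ in the closed subjet of $v+|\cdot-z_0|^4$ at $z_\varepsilon$, with
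$$\begin{pmatrix}A'&0\\0&-A\end{pmatrix}\le\frac{3\kappa}{\varepsilon^2}\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
Let $L$ be a Lipschitz constant of $b$ and $\sigma$. Subtracting the two viscosity inequalities, and using the local uniform continuity of $f$, we obtain
$$\iota\le L|z'_\varepsilon-z_\varepsilon|\,|p|+\frac{3\kappa L^2}{2\varepsilon^2}|z'_\varepsilon-z_\varepsilon|^2+o(1)\le\frac{3\kappa L^2}{2r^2}+o(1).$$
Letting $\varepsilon\to0$ and then $\kappa\to0$ gives a contradiction. ∎
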